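# Consistent Splitting Is Operator-Valued Augmentation: Stable High-Order Time Stepping for Incompressible Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent splitting schemes advance the incompressible Navier–Stokes equations with one Helmholtz solve per velocity component and one Poisson solve per step. The stability of the second-order scheme of Guermond and Shen (2003) has remained open. Its known stable variants stop at order four and require a smooth boundary. We observe that the pressure update is a dual optimistic step with an operator-valued coefficient. Moving this memory into an augmented term reduces stability to a condition on two polynomials and one geometric constant. On every $C^2$ domain the constant can be taken arbitrarily close to $4/3$, while the classical scheme tolerates any value below $2$. That scheme is therefore stable, and second-order accurate in both velocity and pressure. We also construct unconditionally stable schemes of every order on every bounded Lipschitz domain, including mesh-uniform finite element versions. Their coefficients depend on the domain, and we show that from order three onward this dependence is necessary.

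## 1 Introduction

A main cost in simulating incompressible flow,
$$\partial_tu+(u\cdot\nabla)u-\Delta u+\nabla p=F,\qquad \operatorname{div}u=0,\qquad u|_{\partial\Omega}=0,$$
is the coupling between velocity and pressure. Splitting schemes remove this coupling, usually at a loss of accuracy. For example, the general estimate for rotational pressure correction gives order $3/2$ for the pressure [1].

Guermond and Shen [2] introduced *consistent splitting* to avoid this loss. They analyzed the first-order scheme and observed numerically that the second-order scheme is stable and fully accurate. Its analysis was left open there and in the survey [3]. The strongest results known to us are those of Huang and Shen [4, 5], who replace the backward differentiation formula (BDF) by shifted formulas and prove stability for orders two to four. These results do not cover the original scheme. They also rely on a commutator estimate for $C^3$ domains [6], which fails at corners [7].

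This leaves two questions. Is the classical second-order scheme stable? Can a scheme with the same solves per step be unconditionally stable at every order, without a smooth boundary?

We answer the first question affirmatively on $C^2$ domains and the second on Lipschitz domains. The starting point is a principle from constrained optimization. Zhao [8], extending Ramirez and Lacoste-Julien [9], showed that a matrix-valued memory term in a multiplier update acts on the primal iterates as a matrix-valued penalty, and that such corrections add. The pressure is a multiplier, and consistent splitting updates it with this kind of memory. The equivalent penalty is a scalar multiple of one part of the Helmholtz operator, so the two can be combined.

**Contributions.**

- We rewrite every consistent splitting scheme as an augmented velocity equation and derive a scalar stability criterion.
- We prove stability of the classical second-order scheme on $C^2$ domains.
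- We give closed-form schemes of every order that are stable for all step sizes on Lipschitz domains.
- We prove full-order velocity and pressure estimates for Navier–Stokes, and show that no fixed scheme of this type of order at least three is stable on all triangles.

**Notation.** The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded, connected and Lipschitz. Viscosity is scaled to one; a viscosity $\nu$ replaces the step $\tau$ by $\nu\tau$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and complexify all spaces.

The pair $(V,Q)$ is either the *continuous pair* $(H_0^1(\Omega)^d,L_0^2(\Omega))$ or a pair of finite-dimensional subspaces with $Q\subset H^1$. Define $B:V\to Q$ and the inverse Neumann Laplacian $G:Q\to Q\cap H^1$ by
$$(Bv,r)=-(\operatorname{div}v,r),\qquad(\nabla Gh,\nabla r)=(h,r)\qquad(r\in Q\cap H^1).$$
Finally, $\Sigma_\theta=\{\varrho e^{i\phi}:\varrho\ge0,\ |\phi|\le\theta\}$.

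## 2 Ordinary Extrapolation Breaks Down at Corners

Polynomials in $w$ act on sequences, with $w$ as the backward shift. Let $\delta$ and $E$ be real polynomials of degree at most $k$, with $\delta(0)>0$ and $E(0)=0$. Put $\Pi=1-E$. Given starting values at $n=-k,\dots,-1$, the consistent splitting scheme for the Stokes equations is
$$
\begin{aligned}
\tau^{-1}((\delta u)^n,v)+(\nabla u^n,\nabla v)+((Ep)^n,Bv)&=f^n(v)\qquad(v\in V),\\
p^n&=(Ep)^n+Bu^n+\tau^{-1}GB(\delta u)^n+g^n.
\end{aligned}\tag{1}
$$
The scheme itself has $g=0$. We keep $g$ to represent consistency errors. The scheme has *order $q$* if, as $w\to1$,
$$\delta(w)=-\log w+O((1-w)^{q+1}),\qquad\Pi(w)=O((1-w)^q).$$
The *classical* scheme uses the BDF polynomial $\delta=\sum_{j=1}^q(1-w)^j/j$ and $\Pi=(1-w)^q$.

**Proposition 1 (Corner obstruction).** *Take the continuous pair in two dimensions and any scheme of order $q\ge3$. On every polygon with a sufficiently small angle, and for every $\tau>0$, the homogeneous scheme has exponentially growing solutions. For the classical schemes this happens on every polygon.*

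The proof is in Appendix B. High order therefore requires an extrapolation adapted to the geometry. The next two sections identify what it must be adapted to.

## 3 Equivalence and Additivity of Pressure Correction

**Optimistic form.** For the classical first-order scheme, write $h^n=Bu^n$. The pressure update is
$$p^n=p^{n-1}+h^n+\tau^{-1}G(h^n-h^{n-1}).$$
This is the optimistic update of [8], with matrix $\tau^{-1}G$. Under the change of variable used there, $p^n-\tau^{-1}Gh^n$ performs plain dual ascent. The momentum equation then acquires the explicit gradient of the penalty $(Gh,h)/(2\tau)$.

**Augmented form.** For a multistep scheme we transfer the entire memory. Take zero starting values and pass to generating functions $\sum_nu^nw^n$, keeping the same letters. With $\lambda=\delta(w)/\tau$, (1) becomes
$$\lambda(u,v)+(\nabla u,\nabla v)+E\,(p,Bv)=f(v),\qquad \Pi p=(I+\lambda G)Bu+g.\tag{2}$$
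Define four Hermitian forms,
$$
\begin{aligned}
c_0(u,v)&=(Bu,Bv),&a_0(u,v)&=(\nabla u,\nabla v)-c_0(u,v),\\
c_1(u,v)&=(GBu,Bv),&a_1(u,v)&=(u,v)-c_1(u,v),
\end{aligned}
$$
and set $\mathfrak a=a_0+\lambda a_1$ and $\mathfrak c=c_0+\lambda c_1$. We abbreviate $a_0(v,v)$ to $a_0(v)$, and likewise for the other forms.

**Theorem 2 (Additive augmented form).** *The forms $a_0,a_1,c_0,c_1$ are nonnegative. Every solution of (2) satisfies, for all $v\in V$,*
$$\mathfrak a(u,v)+(p,Bv)=f(v)+(g,Bv),\tag{3}$$
$$\Pi\,\mathfrak a(u,v)+\mathfrak c(u,v)=\Pi f(v)-E\,(g,Bv).\tag{4}$$

*Proof.* On $H_0^1$ we have $\|\nabla v\|^2=\|\operatorname{div}v\|^2+\|\operatorname{curl}v\|^2\ge\|Bv\|^2$. The field $\nabla GBv$ is the $L^2$ projection of $v$ onto $\nabla(Q\cap H^1)$, so $c_1(v)=\|\nabla GBv\|^2\le\|v\|^2$.

Substituting $Ep=p-(I+\lambda G)Bu-g$ into the first equation of (2) gives (3). Multiplying (3) by $\Pi$ and substituting for $\Pi p$ gives (4). ∎

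**Implication.** The Helmholtz form is $\mathfrak a+\mathfrak c$. The pressure memory adds the penalty $(E/\Pi)\mathfrak c$, and the velocity sees only the sum $\mathfrak a+\mathfrak c/\Pi$. We must therefore keep the ratio $\mathfrak c(u)/\mathfrak a(u)$ away from $-\Pi$.

## 4 Geometry-Limited Correction Design

The ratio is controlled by the cost of realizing a given divergence. We say that **$L(\kappa,s_0)$** holds if every nonzero $h\in Q$ has a *lifting* $v\in V$ with
$$Bv=h,\qquad\frac{a_0(v)}{\|h\|^2+s_0(Gh,h)}+\frac{a_1(v)}{(Gh,h)}\le\kappa.$$

**Lemma 3 (Lifting constants).**

1. *The continuous pair satisfies $L(\kappa_\Omega,0)$ for some finite $\kappa_\Omega$.*
2. *Suppose a discrete pair has a Fortin operator bounded in $L^2$ and $H^1$, and the $L^2$ projection onto $Q$ is bounded in $H^1$. Then $L(\kappa,0)$ holds, with $\kappa$ depending only on $\Omega$ and these bounds.*
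3. *If $\Omega$ is $C^2$, then for every $\kappa>4/3$ the continuous pair satisfies $L(\kappa,s_0)$ for some $s_0$.*

The proof is in Appendix C. Part 2 covers, for example, the MINI element on quasi-uniform meshes, uniformly in the mesh size. See [10] for the Fortin operator and its Taylor–Hood counterpart.

We use the norms
$$\|v\|_\lambda^2=\|\nabla v\|^2+|\lambda|\|v\|^2,\qquad |p|_\lambda^2=((I+|\lambda|G)^{-1}p,p),$$
and write $\|\cdot\|_{\lambda,*}$ for the dual of the first. Theorem 2 gives $|(p,Bv)|\le|p|_\lambda\|v\|_\lambda$ and $|\mathfrak a(u,v)|\le\|u\|_\lambda\|v\|_\lambda$.

**Theorem 4 (Stability at one frequency).** *Assume $L(\kappa,s_0)$. Let $\theta_0\in[\pi/2,\pi)$ and $\gamma=1+\cos\theta_0$. Suppose that $\lambda\ne0$, $\theta:=|\arg\lambda|\le\theta_0$, $|\Pi|\le M$, and*
$$\operatorname{dist}\big(\Pi+\gamma/\kappa,\,-\Sigma_\theta\big)\ge\eta>0.\tag{5}$$
*There is $C_*=C_*(\kappa,\theta_0,M,\eta)\ge1$ such that, if $|\lambda|\ge C_*s_0$, every solution of (2) satisfies*
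$$\|u\|_\lambda+|p|_\lambda\le C_*\big(\|f\|_{\lambda,*}+|g|_\lambda\big).\tag{6}$$

*Proof.* Put $U=\|u\|_\lambda$ and $\Gamma=\|f\|_{\lambda,*}+|g|_\lambda$. Forms without arguments are evaluated at $(u,u)$. Since $|\lambda|\ge s_0$, a lifting $v$ of $h$ satisfies
$$\|v\|_\lambda^2\le(1+2\kappa)((I+|\lambda|G)h,h).\tag{7}$$

Let $v$ lift $Bu$, with $v=0$ if $Bu=0$. Then $\|v\|_\lambda\le CU$. Testing (3) with $u-v\in\ker B$ gives $\mathfrak a=\mathfrak a(u,v)+f(u-v)$. Set $X=a_0c_0+|\lambda|^2a_1c_1$. Two applications of Cauchy–Schwarz give
$$|\mathfrak a(u,v)|^2\le\Big(\sqrt{a_0\,a_0(v)}+|\lambda|\sqrt{a_1\,a_1(v)}\Big)^2\le\kappa(X+s_0a_0c_1).$$
Since $|\mathfrak a|\le U^2$, it follows that
$$|\mathfrak a|^2\le\kappa X+C\mathcal E,\qquad\mathcal E:=\Gamma U^3+\frac{s_0}{|\lambda|}U^4.\tag{8}$$

Next put $Y=|\lambda|a_0c_1$ and $Z=|\lambda|a_1c_0$. Expanding the product gives
$$\mathfrak c\,\bar{\mathfrak a}=X+2\min(Y,Z)\cos\theta+|Y-Z|e^{\pm i\theta}.$$
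We have $2\min(Y,Z)\le2\sqrt{YZ}\le X$, and $\Sigma_\theta$ is invariant under adding nonnegative reals. Hence $\mathfrak c\bar{\mathfrak a}\in\gamma X+\Sigma_\theta$. By (8), $\mathfrak c\bar{\mathfrak a}$ lies within $C\mathcal E$ of $(\gamma/\kappa)|\mathfrak a|^2+\Sigma_\theta$.

Testing (4) with $u$ gives $|\Pi\mathfrak a+\mathfrak c|\le C\Gamma U$. Multiply by $\bar{\mathfrak a}$ and use (5) to obtain $\eta|\mathfrak a|^2\le C\mathcal E$. Moreover,
$$\cos(\theta_0/2)\,U^2\le|\mathfrak a+\mathfrak c|\le C|\mathfrak a|+C\Gamma U.$$
Thus $U^4\le C(\Gamma U^3+\Gamma^2U^2+s_0U^4/|\lambda|)$. For large $C_*$ the last term is absorbed, and $U\le C\Gamma$.

Finally, test (3) with a lifting of $(I+|\lambda|G)^{-1}p$. By (7), $|p|_\lambda\le C(U+\Gamma)$. ∎

**Design condition.** A scheme satisfies **$S(\kappa)$** if:

- $\delta=(1-w)D(w)$, where $D$ has no zero in the closed unit disc;
- $|\arg\delta(w)|\le\theta_0$ for $|w|<1$, with some $\theta_0\in[\pi/2,\pi)$;
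- (5) holds for all $|w|<1$, with $\theta=|\arg\delta(w)|$ and a common $\eta$.

This condition involves only the two polynomials and $\kappa$.

## 5 Closed-Form Schemes of Every Order

The first-order scheme satisfies $S(\kappa)$ for every $\kappa$. We raise its order by small corrections built from differences over $m$ steps. Define $d_j$ and $e_j$ by expanding in $y=1-w^m$ near $w=1$:
$$\frac{-\log w}{1-w}=\sum_{j\ge0}d_jy^j,\qquad\frac1w=\sum_{j\ge0}e_jy^j.$$
Thus $d_0=e_0=1$ and $e_j=\frac1{j!}\prod_{i=0}^{j-1}(i+1/m)$. Set
$$\delta(w)=(1-w)\sum_{j<q}d_j(1-w^m)^j,\qquad E(w)=w\sum_{j<q}e_j(1-w^m)^j.\tag{9}$$
This scheme has order $q$ by construction. For $m=1$ it is the classical scheme.

> **Algorithm 1 (One step, with $\delta,E$ from (9)).**
> 1. Form the extrapolated pressure $(Ep)^n$.
> 2. Solve the first equation of (1) for $u^n$.
> 3. Find $\phi\in Q\cap H^1$ with $(\nabla\phi,\nabla r)=\tau^{-1}((\delta u)^n,\nabla r)$ for all $r\in Q\cap H^1$.
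> 4. Set $p^n=(Ep)^n+Bu^n+\phi$.

**Theorem 5 (Stability).** *Consider any of the following cases.*

- **(a)** *$\Omega$ is $C^2$, the pair is continuous, the scheme is the classical second-order one, and $\tau\le\tau_0(\Omega)$.*
- **(b)** *The pair satisfies $L(\kappa,0)$ with $\kappa\ge1$, the order $q$ is arbitrary, $m\ge2^{q+2}\kappa$, and $\tau>0$ is arbitrary.*
- **(c)** *$\Omega$ is $C^2$, the pair is continuous, $q$ is arbitrary, $m\ge6\cdot2^q$, and $\tau\le\tau_0(\Omega,q,m)$.*

*Then (6) holds uniformly for $|w|<1$. For $g=0$, $f^n\in L^2$ and every $N$,*
$$\max_{0\le n\le N}\|u^n\|^2+\tau\sum_{n=0}^N\|\nabla u^n\|^2\le C\Big(\mathcal I+\tau\sum_{n=0}^N\|f^n\|^2\Big),\tag{10}$$
*where*
$$\mathcal I=\|\nabla u^{-1}\|^2+\sum_{j=1}^k\big(\tau^{-1}\|u^{-j}-u^{-1}\|^2+\tau\|p^{-j}\|^2\big).$$
*The constants depend only on $\Omega$, the scheme and $\kappa$.*

The bound $\tau\le\tau_0$ in (a) and (c) is not a CFL condition, since all spatial frequencies are present. On a fixed interval $[0,T]$ it can be dropped from (10) if $C$ may depend on $T$: a larger step is taken at most $T/\tau_0$ times, and each such step is uniformly bounded.

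*Proof.* We first check $S(\kappa)$. For the classical second-order scheme, $D=(3-w)/2$. On $w=e^{i\omega}$,
$$\operatorname{Re}\delta=(1-\cos\omega)^2\ge0,\qquad\operatorname{Re}\Pi=2\cos^2\omega-2\cos\omega\ge-\tfrac12.$$
Both bounds extend to the disc by harmonicity. Hence $S(\kappa)$ holds with $\theta_0=\pi/2$ for every $\kappa<2$.

Now consider (9). The series $1-w=1-(1-y)^{1/m}$ has nonnegative coefficients. Comparing $\sum_i(1-w)^i/(i+1)$ with $\sum_i(1-w)^i$ gives $0\le d_j\le e_j\le1/m$ for $j\ge1$. If $m\ge2^{q+2}\kappa$, then on the closed disc
$$|D-1|\le\varepsilon,\qquad|E-w|\le\varepsilon,\qquad\varepsilon:=\frac1{4\kappa}\le\frac14.$$
Take $\theta_0=\pi/2+\arcsin\varepsilon$, so that $\gamma=1-\varepsilon$. The point $\zeta=\Pi+\gamma/\kappa$ has $\operatorname{Re}\zeta\ge2\varepsilon$ and $|\operatorname{Im}\zeta|\le5/4$. Therefore $\operatorname{Re}\zeta-\varepsilon|\zeta|\ge\varepsilon/4$. This Lipschitz function of $\zeta$ is nonpositive on $-\Sigma_{\theta_0}$, so $S(\kappa)$ holds.

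In case (b), Theorem 4 now gives (6).

In cases (a) and (c), apply Lemma 3(3) with $\kappa=3/2$. This gives (6) for $|\lambda|\ge C_*s_0$. At the remaining frequencies, $|\Pi|\le C|\delta|\le C\tau s_0$. For small $\tau$ this is below $\gamma\sin\theta_0/(2\kappa_\Omega)$, so (5) holds with $\kappa_\Omega$ in place of $\kappa$. Theorem 4 with $L(\kappa_\Omega,0)$ covers these frequencies.

Appendix D derives (10) from (6). ∎

Up to order five, only the extrapolation needs to change.

**Proposition 6 (Standard BDF).** *Let $\delta$ be the BDF polynomial of order $q\le5$, with sector angle $\theta_0$, and take $E$ from (9). Then $S(\kappa)$ holds if*
$$\max_{|w|\le1}|E-w|<\gamma\sin\theta_0/\kappa.$$
*In that case the conclusions of Theorem 5 hold under $L(\kappa,0)$ for all $\tau$. If $\kappa>4/3$, they also hold for the continuous pair on every $C^2$ domain for small $\tau$.*

The proof is in Appendix F. For example, BDF3 has $\theta_0<94^\circ$, and $|E-w|\le4/m+2/m^2$. Thus $m=7$ works on every $C^2$ domain.

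## 6 Error Estimates for Navier–Stokes

Write $\mathcal N(u)=(u\cdot\nabla)u$. Let $(u(t),p(t))$ solve the Navier–Stokes equations in weak form on $(V,Q)$ for $0\le t\le T$. For a discrete pair this is the Galerkin solution, so the next theorem measures the time error. Assume
$$u\in H^{q+1}(0,T;V\cap L^\infty\cap W^{1,3}),\qquad p\in H^{q+1}(0,T;Q),\qquad\|G^{-\alpha/2}\partial_t^qp(0)\|<\infty\tag{11}$$
for some $\alpha\in(0,1]$. For the continuous pair, the last condition says $\partial_t^qp(0)\in H^\alpha$. We do not assume $u\in H^2$ or $p\in H^1$ in space.

Put $t_n=(n+k)\tau$. Run (1) from exact starting values, with $g=0$ and explicit convection $f^n=F(t_n)-(E\mathcal N(u))^n$.

**Theorem 7 (Full order in velocity and pressure).** *Let $q\ge2$, in any case of Theorem 5 or Proposition 6. Under (11) there are $\tau_1>0$ and $C$ such that, for $\tau\le\tau_1$,*
$$\max_{t_n\le T}\|u^n-u(t_n)\|^2+\tau\sum_{t_n\le T}\Big(\|\nabla(u^n-u(t_n))\|^2+\|p^n-p(t_n)\|^2\Big)\le C\tau^{2q}.$$
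*The constants depend only on $\Omega$, $T$, $\alpha$, $\kappa$, the scheme and the norms in (11).*

The proof is in Appendix E.

## 7 Conclusion

Treating pressure memory as augmentation reduces the stability of consistent splitting to a lifting constant and a condition in the complex plane. This proves stability and full accuracy of the classical second-order scheme on $C^2$ domains, and yields stable schemes of every order on Lipschitz domains.

The results have limits. The sufficient values of $m$ are not optimized, and larger $m$ increases storage and error constants. The gradient and pressure errors are measured in $\ell^2$ in time. For the unmodified second-order scheme, we do not decide stability on polygons or for general finite element pairs.

## References

1. J.-L. Guermond, J. Shen. On the error estimates for the rotational pressure-correction projection methods. *Math. Comp.* 73, 2004.
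2. J.-L. Guermond, J. Shen. A new class of truly consistent splitting schemes for incompressible flows. *J. Comput. Phys.* 192, 2003.
3. J.-L. Guermond, P. Minev, J. Shen. An overview of projection methods for incompressible flows. *Comput. Methods Appl. Mech. Engrg.* 195, 2006.
4. F. Huang, J. Shen. Stability and error analysis of a second-order consistent splitting scheme for the Navier–Stokes equations. *SIAM J. Numer. Anal.* 61, 2023.
5. F. Huang, J. Shen. Stability and error analysis of a new class of higher-order consistent splitting schemes for the Navier–Stokes equations. 2025.
6. J.-G. Liu, J. Liu, R. Pego. Stability and convergence of efficient Navier–Stokes solvers via a commutator estimate. *Comm. Pure Appl. Math.* 60, 2007.
7. E. Cozzi, R. Pego. On optimal estimates for the Laplace–Leray commutator in planar domains with corners. *Proc. Amer. Math. Soc.* 139, 2011.
8. J. Zhao. Matrix-valued optimism is matrix-valued augmentation: additive hybrid designs for constrained optimization. arXiv, 2026.
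9. J. Ramirez, S. Lacoste-Julien. Dual optimistic ascent (PI control) is the augmented Lagrangian method in disguise. arXiv:2509.22500.
10. K.-A. Mardal, J. Schöberl, R. Winther. A uniformly stable Fortin operator for the Taylor–Hood element. *Numer. Math.* 123, 2013.
11. H. Johnston, J.-G. Liu. Accurate, stable and efficient Navier–Stokes solvers based on explicit treatment of the pressure term. *J. Comput. Phys.* 199, 2004.
12. J.-L. Guermond, P. Minev. High-order time stepping for the incompressible Navier–Stokes equations. *SIAM J. Sci. Comput.* 37, 2015.
13. J. Cahouet, J.-P. Chabard. Some fast 3D finite element solvers for the generalized Stokes problem. *Int. J. Numer. Methods Fluids* 8, 1988.
14. C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.* 56, 2003.
15. R. Rosales, B. Seibold, D. Shirokoff, D. Zhou. Unconditional stability for multistep ImEx schemes: theory. *SIAM J. Numer. Anal.* 55, 2017.
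16. E. Hairer, G. Wanner. *Solving Ordinary Differential Equations II*. Springer, 1996.
17. C. Lubich. On the convergence of multistep methods for nonlinear stiff differential equations. *Numer. Math.* 58, 1991.
18. M. Costabel, M. Crouzeix, M. Dauge, Y. Lafranche. The inf-sup constant for the divergence on corner domains. *Numer. Methods Partial Differential Equations* 31, 2015.
19. M. Geißert, H. Heck, M. Hieber. On the equation div u = g and Bogovskii's operator in Sobolev spaces of negative order. *Oper. Theory Adv. Appl.* 168, 2006.
20. P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

## Appendix A. Additional Related Work

**Splitting schemes.** Johnston and Liu [11] studied explicit pressure treatment by normal modes in a model geometry. The divergence–curl identity behind Theorem 2 is standard in the energy analysis of rotational schemes [1, 2]. Guermond and Minev [12] reach arbitrary order by bootstrapping artificial compressibility. Their method uses grad–div solves, whose number per step grows with the order.

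**Stokes preconditioning.** The operator $I+\lambda G$ is the Cahouet–Chabard preconditioner [13]. Right inverses of the divergence that are bounded in two norms are used to analyze it for positive $\lambda$ in [10]. Our argument also needs the complex enclosure in Theorem 4 and the constant $4/3$.

**Multistep design.** High-order extrapolation with norm close to one, obtained from widely spaced nodes, appears in Güntürk's work on quantization [14]. Trading error constants for stability also underlies [15] and the high-order $A(\alpha)$-stable methods of Grigorieff and Schroll (see [16]). The passage from resolvent bounds to error bounds through Parseval's identity follows Lubich [17].

## Appendix B. Proof of the Corner Obstruction

Let $S=B(-\Delta)^{-1}B^*$ on $L_0^2$, with the Dirichlet Laplacian. By [18], on a polygon with an angle $\omega\in(0,\pi)$, the essential spectrum of the self-adjoint operator $S$ contains
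$$I_\omega=\Big[\frac12-\frac{\sin\omega}{2\omega},\ \frac12+\frac{\sin\omega}{2\omega}\Big].$$
Suppose that $\mu\in I_\omega$ and $|w|<1$ satisfy $\Pi(w)=-\mu/(1-\mu)$. Then $w\neq0$ and $\Pi+\mu E=0$.

Choose unit vectors $p_j\rightharpoonup0$ with $(S-\mu)p_j\to0$. Put $u_j=-E(w)(-\Delta)^{-1}B^*p_j$. By compactness of $H_0^1\subset L^2$, $u_j\to0$ in $L^2$. The residuals in the homogeneous equations (2) are $\lambda u_j$ and $(\Pi+ES)p_j-\lambda GBu_j$, and both tend to zero.

The histories $(w^i(u_j,p_j))_{i=1}^k$ are therefore approximate eigenvectors, with eigenvalue $1/w$, of the bounded one-step map on $(V\times Q)^k$. Its spectral radius exceeds one. By the uniform boundedness principle, some orbit remains unbounded after division by $R^n$, for some $R>1$.

It remains to find $w$. In general $\Pi\sim c(1-w)^l$ near $1$, with $l\ge3$ and real $c\neq0$. As $\mu\downarrow0$, one root tends to $1$ with $\arg(1-w)\to\pi/l$ if $c>0$, or with $\arg(1-w)\to0$ if $c<0$. This root is inside the disc for small $\mu$. The left endpoint of $I_\omega$ tends to zero with $\omega$, which proves the first claim.

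For $\Pi=(1-w)^q$, take any convex corner and any $\mu<1/2$ in $I_\omega$. Let $1-w=\varrho e^{i\pi/q}$ with $\varrho^q=\mu/(1-\mu)<1$. Then $|w|^2\le1-\varrho+\varrho^2<1$. ∎

## Appendix C. Proof of the Lifting Bounds

**Parts 1 and 2.** On a bounded Lipschitz domain, $-\operatorname{div}$ has a linear right inverse $J:L_0^2\to H_0^1$ satisfying [19]
$$\|\nabla Jh\|\le C\|h\|,\qquad\|Jh\|\le C\|h\|_{(H^1)'}.$$
For the continuous pair, $\|h\|_{(H^1)'}^2\le(Gh,h)$, so $v=Jh$ is a lifting.

For a discrete pair, let $P_Q$ be the $L^2$ projection. Then $(h,\varphi)=(\nabla Gh,\nabla P_Q\varphi)$, so $\|h\|_{(H^1)'}^2\le C(Gh,h)$. A Fortin operator maps into $V$ and preserves the divergence tested against $Q$. Applying it to $Jh$ gives a lifting.

**Part 3.** We will subtract a divergence-free boundary layer from $\nabla Gh$. Fix $s>1$, and first work in the half-space $\{(x',y):y>0\}$. Let $\xi$ be the frequency dual to $x'$, use unitary Fourier transforms, and set
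$$\mu_1^2=|\xi|^2+s^{1/2},\qquad\mu_2^2=|\xi|^2+s,\qquad\mu_3^2=|\xi|^2+s/3.$$
For an $H^1$ field $z$ with boundary trace $(a,0)$, define
$$\mathcal T(z)^2=\int(|\xi|+\mu_2)|\hat a|^2\,d\xi.$$

*Step 1: a trace bound.* We claim that
$$\mathcal T(z)^2\le\|\nabla z\|^2+\frac s3\|z\|^2+C\|\operatorname{curl}z\|^{1/2}\|z\|_s^{3/2}.\tag{12}$$
Extend the tangential components evenly and the normal component oddly. Split the extension into a gradient $z_1$ and a solenoidal field $z_2$. This splitting preserves the parities and is orthogonal in $L^2$ and $\dot H^1$.

The full Fourier transform $\tilde z_1(\xi,\eta)$ is parallel to $(\xi,\eta)$. By Cauchy–Schwarz, the tangential trace $a^{(1)}$ of $z_1$ satisfies
$$|\hat a^{(1)}|^2\le\frac1{2\pi}\int\frac{|\xi|^2\,d\eta}{(|\xi|^2+\eta^2)(\mu_3^2+\eta^2)}\cdot\int(\mu_3^2+\eta^2)|\tilde z_1|^2\,d\eta.$$
The first factor equals $|\xi|/(2\mu_3(|\xi|+\mu_3))$. Since $|\xi|(\mu_2-\mu_3)\le s/3$, we have $|\xi|(|\xi|+\mu_2)\le\mu_3(|\xi|+\mu_3)$. Reflection doubles squared norms, so
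$$\mathcal T(z_1)^2\le\|\nabla z\|^2+\tfrac s3\|z\|^2.$$
For $z_2$, the one-dimensional inequality $|\varphi(0)|^2\le2\|\varphi\|\|\varphi'\|$ gives
$$\mathcal T(z_2)^2\le4\|z_2\|_s\|\nabla z_2\|\le4\|z\|_s\|\operatorname{curl}z\|.$$
The triangle inequality proves (12).

*Step 2: a boundary layer.* Define
$$\psi(y)=\frac{e^{-\mu_1y}-e^{-\mu_2y}}{\mu_2-\mu_1},\qquad\hat\Phi=\psi\hat a,\qquad\mathcal R\Phi=(\partial_y\Phi,\,-\operatorname{div}_{x'}\Phi).$$
The field $\mathcal R\Phi$ is divergence-free. It has trace $(a,0)$ because $\psi(0)=0$ and $\psi'(0)=1$. Integration by parts gives
$$\int_0^\infty\big(\psi''^2+(\mu_1^2+\mu_2^2)\psi'^2+\mu_1^2\mu_2^2\psi^2\big)dy=-\psi''(0)=\mu_1+\mu_2.$$
By Plancherel and $\mu_1\le|\xi|+s^{-1/4}\mu_2$,
$$\|\mathcal R\Phi\|_s^2+s^{1/2}\|\Phi\|_s^2\le(1+s^{-1/4})\,\mathcal T(z)^2.\tag{13}$$

*Step 3: patching.* We use two facts about $C^2$ domains [20, Chapters 2 and 3]. First, $z=\nabla Gh$ belongs to $H^1$ and is tangent to the boundary. Second, every $H^1$ field $b$ tangent to the boundary satisfies
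$$\big|\|\nabla b\|^2-\|\operatorname{div}b\|^2-\|\operatorname{curl}b\|^2\big|\le C\|b\|_{L^2(\partial\Omega)}^2\le Cs^{-1/2}\|b\|_s^2.\tag{14}$$

Fix a small $\varepsilon>0$. Cover $\partial\Omega$ by finitely many charts of the form $\Psi_j(x',y)=(x',y+\zeta_j(x'))$, up to rigid motions, with $|\nabla\zeta_j|\le\varepsilon$. Choose smooth $\chi_j$ supported in the charts, with $\sum_j\chi_j^2\le1$ everywhere and equality on $\partial\Omega$. Below, $C$ is independent of $\varepsilon$, and $o(1)$ refers to $s\to\infty$ at fixed $\varepsilon$, uniformly in $h$.

Put $z_j=(D\Psi_j)^{-1}(\chi_jz)\circ\Psi_j$. This field has zero normal trace. Terms in which a derivative falls on $\chi_j$ or $D\Psi_j$ have norm $O(\|z\|)=o(1)\|z\|_s$. Since $D\Psi_j=I+O(\varepsilon)$ and $\operatorname{curl}z=0$,
$$\sum_j\big(\|\nabla z_j\|^2+\tfrac s3\|z_j\|^2\big)\le(1+C\varepsilon+o(1))\big(\|\nabla z\|^2+\tfrac s3\|z\|^2\big),$$
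$$\sum_j\|\operatorname{curl}z_j\|^2\le(C\varepsilon^2+o(1))\|z\|_s^2.$$

Construct $\Phi_j$ from $z_j$ as in Step 2. Let $b$ be the sum of the push-forwards of $\mathcal R((\chi_j\circ\Psi_j)\Phi_j)$. The charts preserve volume, so $\operatorname{div}b=0$. Since $\Phi_j$ vanishes on the boundary, $b$ has trace $\sum_j\chi_j^2z=z$.

Moving the cutoff outside $\mathcal R$ costs $O(\|\Phi_j\|_s)$, which is $o(1)\|z\|_s$ by (13). Apply pointwise Cauchy–Schwarz with $\sum_j\chi_j^2\le1$ to the resulting sum and to its gradient. This gives
$$\|b\|_s^2\le(1+C\varepsilon)\sum_j\|\mathcal R\Phi_j\|_s^2+o(1)\|z\|_s^2.$$
Now use (13), sum (12) with Hölder's inequality, and apply (14) to $z$. Since $\|z\|^2=(Gh,h)$, we obtain
$$\|b\|_s^2\le(1+C\sqrt\varepsilon+o(1))\big(\|h\|^2+\tfrac s3(Gh,h)\big).$$

*Step 4: the lifting.* Let $v=z-b\in H_0^1$. Then $Bv=h$ and $a_0(v)=\|\operatorname{curl}b\|^2$. Also $a_1(v)=\|b\|^2$, because $b$ is orthogonal to gradients.

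Given $\kappa>4/3$, choose $\varepsilon$ small and then $s_0$ large. By Step 3 and (14), for all $s\ge s_0$,
$$a_0(v)+s\,a_1(v)\le\tfrac{3\kappa}4\big(\|h\|^2+\tfrac s3(Gh,h)\big).$$
Take $s=s_0+\|h\|^2/(Gh,h)$. The right side is then at most $\kappa s(Gh,h)$. Dividing by $s(Gh,h)$ gives $L(\kappa,s_0)$. ∎

## Appendix D. Proof of the Stability Estimate

The operator in (2), from $V\times Q$ to $V'\times Q$, is polynomial in $w$. At $w=0$ it is triangular and invertible. For fixed $\tau$, (6) bounds it below throughout the disc. By the method of continuity it is invertible there, and its inverse is analytic. Hence the generating functions of solutions with zero history and bounded data converge in the disc and satisfy (6).

Write $\oint$ for the mean over a circle $|w|=\rho\in[1/2,1)$. Since $|\lambda|\asymp|1-w|/\tau$,
$$\oint(1+|\lambda|)^{-1/2}\le C\tau^{1/2},\qquad\oint(1+|\lambda|)^{-a}\le C_a\tau\quad(a>1).\tag{15}$$

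By causality we may set $f^n=0$ for $n>N$. Let $\chi_n=1$ for $n<0$ and $\chi_n=(1+\tau)^{-n-1}$ for $n\ge0$. Subtract $\chi_nu^{-1}$ from $u^n$, and move the remaining history to the right side. The subtracted sequence itself satisfies (10). Two kinds of new data appear in $V'\times Q$:

- The history affects only the first $k$ steps, with norm at most $C(\mathcal I/\tau)^{1/2}$.
- For $n\ge0$ we have $(\chi_n-\chi_{n-1})/\tau=-\chi_n$. The terms containing $\chi$ therefore have generating function bounded by $C\mathcal I^{1/2}/|1+\tau-w|$.

Poincaré's inequality gives $\|v\|_\lambda\ge c(1+|\lambda|)^{1/2}\|v\|$. By (6), the generating function $\hat u$ of the modified velocity satisfies
$$\|\hat u\|_\lambda\le C\Big(\frac{\|\hat f\|}{(1+|\lambda|)^{1/2}}+\frac{\mathcal I^{1/2}}{\tau^{1/2}}+\frac{\mathcal I^{1/2}}{\tau(1+|\lambda|)}\Big).$$
By (15), Parseval's identity and Cauchy–Schwarz, both $\tau\oint\|\nabla\hat u\|^2$ and $(\oint\|\hat u\|)^2$ are bounded by the right side of (10). As $\rho\uparrow1$, the first quantity controls the sum in (10). The second controls the maximum, by Cauchy's coefficient formula. ∎

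## Appendix E. Proof of the Error Estimate

In this appendix $u,p$ denote the sampled exact solution. The errors $e^n,\pi^n$ have zero history. They satisfy (1) with $g=-r$ and
$$f=f_1+B^*r-E[\mathcal N(u+e)-\mathcal N(u)],$$
where $r=\Pi p$ and $f_1=\partial_tu-\tau^{-1}\delta u+\Pi\mathcal N(u)$.

**Consistency.** Taylor's formula with integral remainder gives $\tau\sum\|f_1^n\|^2\le C\tau^{2q}$. Applying $\Pi$ to $t^q/q!$ gives a constant $c\tau^q$. For $n\ge0$ write
$$r^n=r_1+r_2^n,\qquad r_1=c\tau^q\partial_t^qp(0),$$
and put $r_2^{-1}=0$. Then $\|r_2^0\|\le C\tau^{q+1/2}$. Since $(1-w)\Pi$ annihilates polynomials of degree $q$,
$$\tau\sum_{n\ge0}\|(r_2^n-r_2^{n-1})/\tau\|^2\le C\tau^{2q}.\tag{16}$$

**Induction.** Suppose that $t_N\le T$ and $\|\nabla e^n\|\le\tau^{1/2}$ for $n<N$. After step $N$, hold $r$ constant and set the other data to zero. This extends $(e,\pi)$ without changing it up to step $N$. Since $E(0)=0$, the nonlinear data involve only $e^n$ with $n<N$.

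Use the circle $\rho=1-\sigma\tau\ge1/2$, with $\sigma$ large enough that $|\lambda|\ge c\sigma\ge1$ on it. Define
$$\mathcal X=\tau\oint|\lambda|\big(\|\hat e\|_\lambda^2+|\hat\pi|_\lambda^2\big).$$
This is finite by Appendix D. Parseval's identity gives
$$\mathcal X\ge c\tau\sum_n\rho^{2n}\big(\|(e^n-e^{n-1})/\tau\|^2+\sigma\|\nabla e^n\|^2+\|\pi^n\|^2\big).\tag{17}$$

We bound $\mathcal X$ by (6), with constants independent of $\sigma$. We use $\|B^*r\|_{\lambda,*}\le|r|_\lambda$ and
$$|\lambda|\|f\|_{\lambda,*}^2\le\min\{\|f\|^2,\ C\tau^{-1}\|f\|_{V'}^2\}.$$

- The term $f_1$ contributes $C\tau^{2q}$. So does $r_2$, by (16) and $|\lambda|\le|\lambda|^2$.
- Since $1+x\ge x^\alpha$ for $x\ge0$, we have $|r_1|_\lambda^2\le C\tau^{2q}|\lambda|^{-\alpha}$. The generating function of this term is $r_1/(1-w)$. By (15), it contributes $C\tau^{2q-1}\oint|\lambda|^{-1-\alpha}\le C\tau^{2q}$.
- By (11) and Sobolev embedding, $\|(u\cdot\nabla)e+(e\cdot\nabla)u\|\le C\|\nabla e\|$. The induction hypothesis gives $\|(e\cdot\nabla)e\|_{V'}\le C\|\nabla e\|^2\le C\tau^{1/2}\|\nabla e\|$. These terms contribute $C\tau\sum\rho^{2n}\|\nabla e^n\|^2\le C\mathcal X/\sigma$.

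Fix $\sigma$ large enough to absorb the last contribution. Then $\mathcal X\le C\tau^{2q}$. Since $\rho^{-n}\le e^{2\sigma T}$ for $n\le N$, (17) gives the claimed estimate up to step $N$, with the maximum obtained by summing increments.

In particular, $\|\nabla e^N\|\le C\tau^{q-1/2}\le\tau^{1/2}$ for small $\tau$. This closes the induction. ∎

## Appendix F. Proof for the Standard BDF Methods

The BDF methods of order at most five satisfy the strict root condition and are $A(\alpha)$-stable with $\alpha>0$ [16]. This gives the first two requirements of $S(\kappa)$.

Let $w=e^{-2i\phi}$ with $0<\phi<\pi/2$, and put $y=4\sin^2\phi$. Using $1-w=2i\sin\phi\,e^{-i\phi}$, we find
$$\operatorname{Re}\big(e^{-i\phi}\delta(w)\big)=\sin^2\phi\,\cos\phi\;P_q(y),$$
where
$$P_1=4,\qquad P_2=2+2y,\qquad3P_3=4y^2-2y+6,\qquad3P_4=(3y+1)(y-1)^2+5,$$
$$240P_5=3(8y^2-11y-6)^2+101y^2-316y+372.$$
All five are positive for $y\ge0$. Hence $|\arg\delta|<\pi/2+\phi$, while $\arg(1-w)=\pi/2-\phi$. By conjugation and the maximum principle for the bounded harmonic functions $\arg\delta\pm\arg(1-w)$,
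$$|\arg\delta(w)|+|\arg(1-w)|\le\pi\qquad(|w|<1).$$

Put $\theta=|\arg\delta(w)|$. The convex cone $\Sigma_{\min(\pi/2,\,\pi-\theta)}$ contains $1-w$. It also contains the disc of radius $\gamma\sin\theta_0/\kappa$ about $\gamma/\kappa$. It therefore contains the disc about $\Pi+\gamma/\kappa$ of radius
$$\eta=\gamma\sin\theta_0/\kappa-\max_{|w|\le1}|E-w|>0.$$
The interior of this cone is disjoint from $-\Sigma_\theta$, which proves (5). The proof of Theorem 5 uses the scheme only through consistency and $S(\kappa)$, so its conclusions follow. ∎
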